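# Adaptively Sampled PAC Learning: Optimal Rates beyond Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider realizable PAC learning when each of $T$ examples comes from a distribution that may depend on all earlier examples. For i.i.d. data and VC dimension $d$, the optimal error is of order $d/T$, one logarithm below that of empirical risk minimization. We determine when this improvement survives adaptivity. If every sampling distribution dominates $\alpha$ times the test distribution, a majority vote over arbitrary consistent hypotheses, one per prefix of the data, has the optimal error $O((d+\log(1/\delta))/(\alpha T))$. Domination on average over a very slowly growing number of time windows is already enough. If it holds only on average over the whole horizon, every learner pays the logarithm. We also obtain the minimax rates for reversible Markov chains and for smoothed adaptive adversaries.

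## 1 INTRODUCTION

A basic question in learning theory is how accurately a classifier from a class of VC dimension $d$ can be learned from $T$ correctly labeled examples. For i.i.d. data, empirical risk minimization (ERM) has error $O((d/T)\log(T/d))$ (Blumer et al., 1989), and some empirical risk minimizers attain this bound (Auer and Ortner, 2007). The optimal rate is $d/T$. It was reached in expectation by Haussler et al. (1994) and with optimal confidence by Hanneke (2016), building on Simon (2015). Several other optimal learners have followed (Larsen, 2023; Aden-Ali et al., 2023, 2024).

Training data, however, are often collected adaptively. A deployed system affects which inputs it receives next, a curator adds cases after inspecting earlier ones, and a sampler may follow a Markov chain. The analyses of the optimal learners do not cover such data. They either exchange the test point with a training point, or require each part of the sample to be independent of the others, including those collected later.

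Larsen et al. (2026) showed that this reliance matters. They consider an adversary who inspects an i.i.d. sample and adds correctly labeled points, after which the data are shuffled. This breaks the known optimal learners, and Mehrotra (2026) showed that it forces the logarithm on every learner. In that model the adversary sees the whole sample and the learner does not see its order. To our knowledge, the optimal rate has remained open when the data arrive in order and depend only on the past.

**Contributions.** We settle this question in three regimes, defined by the conditional law $Q_t$ of the $t$-th example, which we call its *source*.

(i) *Local overlap.* If each source dominates a multiple of the test distribution, the logarithm can be removed (Theorem 1). The learner is a majority vote over the prefix ERMs, whose optimality we have not seen established even for i.i.d. data. It is also optimal for reversible Markov chains, without knowing the mixing time (Corollary 1).

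(ii) *Pooled overlap.* If only the average of all sources dominates, ERM keeps its i.i.d. guarantee and no learner improves on it by more than a constant factor (Theorem 2). The transition is abrupt, since overlap on each of $2^{O((\log^*T)^2)}$ equal windows restores the rate of (i).

(iii) *Smoothed sources.* If the sources have density at most $1/\sigma$ with respect to an unknown distribution, and error is measured under their average, the minimax rate is $\min\{1,(d/T)\log(eT/(\sigma d))\}$ (Theorem 3). The logarithm is thus unavoidable already at $\sigma=1/2$.

The lower bounds in (ii) and (iii) hold even for a learner that is told every source.

**Related work.** The closest techniques are those of Simon (2015) and Hanneke (2016). Simon bounds the error of one ERM inside the error region of another, which gives iterated-logarithm bounds. Hanneke applies this step recursively to overlapping subsamples. We use both ideas, in a recursion that needs fresh randomness only forward in time. Voting over the iterates of an online learner is classical (Freund and Schapire, 1999), and Aden-Ali et al. (2023) vote over one-inclusion predictors trained on prefixes.

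Our lower bound for pooled overlap shares its principle with that of Mehrotra (2026): two targets explain the same data and disagree on a heavy point that the sample missed. Here the ambiguity must be created online and cannot rely on a shuffle, which calls for different hypothesis classes.

Classical results for mixing and Markov data (Yu, 1994; Gamarnik, 2003) go through uniform convergence, and so do not remove the logarithm. A recent preprint (arXiv:2612.24970) treats agnostic learning under Dobrushin dependence. Our conditions allow one example to influence all later ones. Smoothed adaptive adversaries were analyzed by Haghtalab et al. (2021), and ERM on such data by Block et al. (2024). The upper bound of Theorem 3 follows their coupling method, and our contribution there is the lower bound. Finally, per-round overlap (Zhan et al., 2021; Jin et al., 2022) and pooled overlap (Kallus et al., 2021) are standard assumptions for logged bandit data.

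## 2 GENERAL FRAMEWORK

**Notations.** The domain $\mathcal X$ is countable, which avoids questions of measurability. The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension at most $d$, with $d\ge1$, and $f\in\mathcal H$ is the fixed unknown target. The error set of a classifier $h$ is $E_h=\{x:h(x)\ne f(x)\}$. The family $\mathcal E=\{E_h:h\in\mathcal H\}$ also has VC dimension at most $d$.

Inequalities between measures are pointwise. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. We set
$$\mathrm{Log}^{(0)}y=\max\{1,y\},\qquad \mathrm{Log}^{(j+1)}y=\max\{1,\log \mathrm{Log}^{(j)}y\},$$
and write $\log^*y$ for the least $j$ with $\mathrm{Log}^{(j)}y=1$.

**Learning from adaptive sources.** The inputs $X_1,\dots,X_T$ have an arbitrary joint law, which may depend on $f$. The learner receives the pairs $(X_t,f(X_t))$ in order. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. The source at round $t$ is $Q_t=\mathbb P(X_t\in\cdot\mid\mathcal F_{t-1})$, and $\bar Q=\frac1T\sum_tQ_t$. We consider three conditions, each required to hold almost surely. The distributions $P$ and $\mu$ in them are fixed and unknown.

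**Condition 1 (Windowed Overlap).** For some $\alpha\in(0,1]$ and $1\le\tau\le T$, every interval $J$ of at least $\tau$ rounds satisfies $\frac1{|J|}\sum_{t\in J}Q_t\ge\alpha P$.

**Condition 2 (Pooled Overlap).** $\bar Q\ge\alpha P$.

**Condition 3 (Smoothness).** $Q_t\le\mu/\sigma$ for every $t$.

We call the case $\tau=1$ of Condition 1 *local overlap*. The case $\tau=T$ is Condition 2. If the horizon is cut into $K\ge4$ equal windows and the average source of each dominates $\alpha P$, then Condition 1 holds with parameters $\alpha/2$ and $\tau=4T/K$.

The error of $h$ is $P(E_h)$ under Conditions 1 and 2, and $\bar Q(E_h)$ under Condition 3. The *minimax error* is the least worst-case expected error of a learner, maximized over classes of VC dimension at most $d$. Learners know $\mathcal H$ and may be randomized and improper.

## 3 WINDOWED OVERLAP

### 3.1 Definition of the Learners

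For each $t$, let $h_t\in\mathcal H$ be any function of the first $t$ examples that classifies all of them correctly. Ties may be broken arbitrarily. For instance, one may keep $h_t=h_{t-1}$ until a mistake occurs.

**Definition 1 (Pooled ERM).** $\hat h_{\rm pool}=h_T$.

**Definition 2 (Voted ERM).** $\hat h_{\rm vote}(x)$ is a majority label among $h_1(x),\dots,h_T(x)$.

Neither learner uses the sources or any parameter of the conditions.

### 3.2 Comparison of the Learners

Table 1 collects the rates proved in this section and the next.

*Table 1: Minimax expected errors, up to constants and truncation at 1. The parameter ranges are given in the statements.*

| Setting | Minimax error | Attained by |
|---|---|---|
| Local overlap | $\frac d{\alpha T}$ | Voted ERM |
| Windowed overlap, $T/\tau\ge2^{7(\log^*T)^2}$ | $\frac d{\alpha T}$ | Voted ERM |
| Reversible Markov chain | $\frac{d\,t_{\rm mix}}T$ | Voted ERM |
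| Pooled overlap | $\frac d{\alpha T}\log\frac{e\alpha T}d$ | Pooled ERM |
| Smoothness | $\frac dT\log\frac{eT}{\sigma d}$ | Pooled ERM |

**Theorem 1 (proof in Appendix A.2).** *Assume Condition 1 and let $j=\lfloor\sqrt{\log_2(T/\tau)/7}\rfloor$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$P(E_{\hat h_{\rm vote}})\le C\,\frac{d+\log(1/\delta)}{\alpha T}\;\mathrm{Log}^{(j)}\!\Big(\frac{\alpha\tau}d\Big).$$
*The last factor equals $1$ if $\tau\le d/\alpha$, and in particular under local overlap. It also equals $1$ if $T/\tau\ge2^{7(\log^*T)^2}$.*

Each $h_t$ may have an error set that is too large by a logarithmic factor. The vote succeeds because these sets cannot stay in one place. A point that is misclassified often is misclassified often in two time blocks with a third block between them. The examples of that middle block cut the bad region of the first block down to the logarithm of its normalized size. Repeating this across scales removes the logarithm.

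**Proposition 1 (proof in Appendix A.3).** *Under Condition 1, for every $\tau$, the minimax error is at least $c\min\{1,d/(\alpha T)\}$.*

**Special case: online insertions.** Suppose that each example is a fresh draw from $P$ with probability $\alpha$. Otherwise it is chosen by an adversary who has seen the past, as in the injection model of Goel et al. (2023). The learner is not told which case occurred. Then $Q_t\ge\alpha P$, and Voted ERM has the optimal error for $\alpha T$ clean examples.

**Special case: Markov data.** For a kernel $\mathsf K$ with stationary law $P$, let $t_{\rm mix}$ be the least $t\ge1$ with $\sup_x\|\mathsf K^t(x,\cdot)-P\|_{\rm TV}\le1/4$.

**Corollary 1 (proof in Appendix A.3).** *Let $(X_t)$ be an irreducible reversible Markov chain with stationary law $P$ and any initial law. With probability at least $1-\delta$,*
$$P(E_{\hat h_{\rm vote}})\le C\,t_{\rm mix}\,\frac{d+\log(1/\delta)}T.$$
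*Over such chains with $t_{\rm mix}\le t_0$, where $t_0\ge2$, the minimax error is $\asymp\min\{1,d\,t_0/T\}$.*

## 4 WEAKER SCENARIOS

### 4.1 Pooled Overlap

Condition 2 lets different parts of the domain be sampled at different times. This alone changes the optimal rate.

**Theorem 2 (proof in Appendix A.4).** *Let $d\ge3$, $\alpha\le1/2$ and $\alpha T\ge d$. Under Condition 2, the minimax error is*
$$\asymp\frac d{\alpha T}\log\frac{e\alpha T}d,$$
*and Pooled ERM attains it. The lower bound holds even if the learner is given $Q_1,\dots,Q_T$.*

In the hard instance, the test points lie along a path in a binary tree and are offered one after another. Each has a logarithmic expected number of draws, yet with constant probability one of them is never drawn. The sources then continue along both branches below that point, which hides its label. The points are named so that two positive examples on different branches nearly determine the target. This keeps the VC dimension bounded.

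### 4.2 Smoothed Sources

If the sources are bounded both above and below by constant multiples of one distribution, Theorem 1 gives expected error $O(d/T)$ under $\bar Q$. The upper bound alone does not suffice.

**Theorem 3 (proof in Appendix A.5).** *Let $T\ge d\ge2$ and $\sigma\le1/2$. Under Condition 3, the minimax error is*
$$\asymp\min\Big\{1,\ \frac dT\log\frac{eT}{\sigma d}\Big\},$$
*and Pooled ERM attains it. The lower bound holds even if the learner is given $Q_1,\dots,Q_T$, and hence the test distribution $\bar Q$.*

Here the sources walk down a tree, turning according to whether the last offered point was drawn. A single bit of the target, at the leaf that is reached, flips the labels of all missed points and changes nothing that the learner sees.

## 5 CONCLUSION

The optimal PAC rate does not require independence. When the test distribution is covered throughout the collection period, the learner should keep its intermediate hypotheses and let them vote. When coverage holds only in aggregate, or the sources are only known to be smooth, the final ERM is already minimax optimal.

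Some cases remain open. We have no lower bound matching the iterated logarithm of Theorem 1, so we do not know whether a constant number of windows suffices for some other learner. Theorems 2 and 3 exclude the smallest dimensions and values of $\alpha$ or $\sigma$ above $1/2$. We have not optimized constants or treated label noise.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.
- P. Auer, R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 2007.
- A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
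- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- Y. Freund, R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 1999.
- D. Gamarnik. Extension of the PAC framework to finite and countable Markov chains. *IEEE Transactions on Information Theory*, 2003.
- S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- Y. Jin, Z. Ren, Z. Yang, Z. Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.
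- N. Kallus, Y. Saito, M. Uehara. Optimal off-policy evaluation from multiple logging policies. *ICML*, 2021.
- K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.
- K. G. Larsen, C. Pabbaraju, A. Shetty. Learning with monotone adversarial corruptions. Preprint, 2026.
- D. Levin, Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.
- A. Mehrotra. Optimal rates for learning with monotone adversaries. Preprint, 2026.
- H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.
- *Uniform convergence and optimal agnostic learning under Dobrushin dependence.* arXiv:2612.24970, 2026.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.
- R. Zhan, Z. Ren, S. Athey, Z. Zhou. Policy learning with adaptively collected data. arXiv:2105.02344, 2021.

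# Supplementary Materials

## A PROOFS

We use Sauer's lemma: $\mathcal E$ has at most $\sum_{i\le d}\binom Mi$ traces on $M$ points, and this is at most $(eM/d)^d$ when $M\ge d$. Appendices A.1 and A.2 hold for any filtration $(\mathcal F_t)$ to which $X_t$ and $h_t$ are adapted.

### A.1 Localized error of consistent hypotheses

For an interval $J$ of rounds and a set $R\subseteq\mathcal X$, define
$$Z_J(R)=\sup\{P(R\cap E):E\in\mathcal E,\ X_t\notin E\text{ for all }t\in J\}.$$

**Lemma 1.** *Let $J=\{s+1,\dots,s+\ell\}$ satisfy $\sum_{t\in J}Q_t\ge nP$ almost surely, for a constant $n>0$. Let $R$ be $\mathcal F_s$-measurable. Then*
$$\mathbb E\big[e^{nZ_J(R)/16}\mid\mathcal F_s\big]\le e^d\big(1+2nP(R)/d\big)^d.\tag{1}$$
*Consequently, for $q\ge1$ and $D=d+q$, the $L^q$ norms satisfy*
$$\|Z_J(R)\|_q\le\frac{64D}n\log\Big(e+\frac nD\|P(R)\|_q\Big).\tag{2}$$

*Proof.* We use a sequential form of Le Cam's Poissonization argument (see van der Vaart and Wellner, 1996, Section 3.5).

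**Step 1. Construction of a Poisson process.** For $t\in J$, define recursively
$$\lambda_t(x)=\min\Big\{Q_t(x),\ nP(x)-\sum_{s<t'<t}\lambda_{t'}(x)\Big\}.$$
Then $\lambda_t$ is $\mathcal F_{t-1}$-measurable, $0\le\lambda_t\le Q_t$, and $\sum_{t\in J}\lambda_t=nP$. We regard $\lambda_t$ as a probability law whose remaining mass lies on a null symbol outside $\mathcal X$.

Using independent auxiliary randomness, let $\xi_{t,1}=X_t$ with probability $\lambda_t(X_t)/Q_t(X_t)$, and let it be null otherwise. Draw $\xi_{t,2},\xi_{t,3},\dots$ independently from $\lambda_t$, and draw $M_t\sim\mathrm{Poisson}(1)$. Let $\Pi_t$ be the counting measure of the non-null points among $\xi_{t,1},\dots,\xi_{t,M_t}$, and put $\Pi=\sum_{t\in J}\Pi_t$.

Given $\mathcal F_{t-1}$ and the earlier auxiliary variables, the $\xi_{t,i}$ are i.i.d. with law $\lambda_t$. So for every $g\ge0$, the variable
$$\exp\Big(-\int g\,d\Pi_t+\int(1-e^{-g})\,d\lambda_t\Big)$$
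has conditional mean one. Multiplying over $t\in J$ and using $\sum_t\lambda_t=nP$ gives
$$\mathbb E\big[e^{-\int g\,d\Pi}\mid\mathcal F_s\big]=e^{-n\int(1-e^{-g})\,dP}.$$
Thus, given $\mathcal F_s$, $\Pi$ is a Poisson process of intensity $nP$.

**Step 2. Comparison.** Let $\Pi'$ be a Poisson process of intensity $nP$, independent of everything else, and put
$$S=\sup_{E\in\mathcal E}\big\{\tfrac12\Pi'(R\cap E)-\Pi(R\cap E)\big\}.$$
If $E$ contains no $X_t$ with $t\in J$, only points $\xi_{t,i}$ with $i\ge2$ can fall in $E$. Since $\mathbb E(M_t-1)_+=1/e$, we then have $\mathbb E[\Pi(R\cap E)\mid\mathcal F_T]=nP(R\cap E)/e$. Therefore
$$\mathbb E[S\mid\mathcal F_T]\ge(\tfrac12-\tfrac1e)\,nZ_J(R)\ge nZ_J(R)/8.$$
By Jensen's inequality, the left side of (1) is at most $\mathbb E[e^{S/2}\mid\mathcal F_s]$.

**Step 3. Symmetrization.** Condition on $\mathcal F_s$ and on $\Pi+\Pi'$, and let $M$ be the number of its points in $R$. Each point belongs to $\Pi$ or $\Pi'$ according to an independent fair coin. Since $(e^{1/4}+e^{-1/2})/2<1$, the conditional mean of $e^{S/2}$ is at most the number of traces of $\mathcal E$ on these $M$ points.

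Given $\mathcal F_s$, $M$ is Poisson with mean $2nP(R)\le d\rho$, where $\rho=1+2nP(R)/d$. Hence
$$\mathbb E[e^{S/2}\mid\mathcal F_s]\le\sum_{i\le d}\frac{(d\rho)^i}{i!}\le(e\rho)^d,$$
which proves (1).

**Step 4. Moments.** By (1) and Markov's inequality, $G=(nZ_J(R)/16-d\log(e\rho))_+$ satisfies $\mathbb P(G>z)\le e^{-z}$. Hence $\|G\|_q\le q$.

Let $Y=nP(R)/D$ and $u=\|Y\|_q$. Since $x\log(1+a/x)$ increases in $x$, we have $d\log\rho\le D\log(1+2Y)$. By concavity, $\log(1+2Y)\le\log(1+2u)+2Y/(1+2u)$. It follows that
$$\|nZ_J(R)\|_q\le16D\big(2+\log(1+2u)\big)\le64D\log(e+u).\qquad\square$$

### A.2 Proof of Theorem 1

For a set $I$ of rounds, let $w_I(x)=\frac1{|I|}\sum_{t\in I}\mathbf 1\{x\in E_{h_t}\}$. Write $[T]=\{1,\dots,T\}$. Fix $q\ge1$ and let $D=d+q$. We prove
$$\big\|P\{w_{[T]}\ge\tfrac14\}\big\|_q\le\frac{CD}{\alpha T}\,\mathrm{Log}^{(j)}(\alpha\tau/d).\tag{3}$$
The vote errs only where $w_{[T]}\ge1/2$. The theorem therefore follows from (3) by Markov's inequality with $q=\max\{1,\log(1/\delta)\}$.

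**Step 1. Scales.** Let $\ell_0$ be the largest power of two not exceeding $T$. If $\ell_0<\tau$, then $T<2\tau$ and $j=0$, so the right side of (3) is at least $C/2$ and the claim is trivial. Otherwise set
$$b_k=2^{k+6},\qquad \ell_{k+1}=\ell_k/b_k,\qquad \theta_k=\tfrac1{16}+2^{-k-4}.$$
Then $\theta_0=1/8$ and $\theta_k-\theta_{k+1}=2/b_k$.

Let $k^*$ be the largest index with $\ell_{k^*}\ge\tau$. The lengths $\ell_0,\dots,\ell_{k^*}$ are integers. Moreover $k^*\ge j$, because for $j\ge1$,
$$\ell_j=\ell_0\,2^{-j(j+11)/2}\ge T\,2^{-7j^2}\ge\tau.$$
For $k\le k^*$, define
$$u_k=\frac{\alpha\ell_k}D\,\max_I\big\|P\{w_I\ge\theta_k\}\big\|_q,$$
where $I$ ranges over the intervals of length $\ell_k$ in $[T]$.

**Step 2. Recursion.** Let $k<k^*$. Split an interval $I$ of length $\ell_k$ into $b=b_k$ consecutive blocks $I_1,\dots,I_b$ of length $\ell_{k+1}$. Put $R_i=\{w_{I_i}\ge\theta_{k+1}\}$.

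A point lying in at most two of the $R_i$ has $w_I<\theta_{k+1}+2/b=\theta_k$. So a point with $w_I\ge\theta_k$ lies in at least three of them, and hence in $R_i\cap R_{i'}$ for some $i'\ge i+2$. Since $\mathbf 1_{R_{i'}}\le16\,w_{I_{i'}}$,
$$P\{w_I\ge\theta_k\}\le16\sum_{i}\sum_{i'\ge i+2}\frac1{\ell_{k+1}}\sum_{t\in I_{i'}}P(R_i\cap E_{h_t})\le16\,b\sum_{i\le b-2}Z_{I_{i+1}}(R_i).$$
The last inequality holds because each $h_t$ with $t\in I_{i'}$ is correct on all examples of $I_{i+1}$.

The set $R_i$ is determined before $I_{i+1}$ begins, and $|I_{i+1}|\ge\tau$. Thus (2) applies with $n=\alpha\ell_{k+1}$, and gives
$$u_k\le2^{10}\,b_k^3\log(e+u_{k+1})=A\,8^k\log(e+u_{k+1}),\qquad A=2^{28}.\tag{4}$$

**Step 3. Solution of the recursion.** Choose a universal $B\ge64$ with $A(1+\log(32B))\le B$. Let $y_k=\mathrm{Log}^{(k^*-k)}(\alpha\tau/d)$. We show by downward induction that $u_k\le B\,16^ky_k$.

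By maximality, $\ell_{k^*}<b_{k^*}\tau$. Hence $u_{k^*}\le\alpha\ell_{k^*}/D\le64\cdot2^{k^*}y_{k^*}$, which starts the induction. For $k<k^*$, we use (4) together with $\log y_{k+1}\le y_k$, $y_k\ge1$ and $k+1\le2^k$:
$$\begin{aligned}u_k&\le A\,8^k\big(\log(2B)+(k+1)\log16+\log y_{k+1}\big)\\&\le A\,8^k(k+1)\big(1+\log(32B)\big)\,y_k\ \le\ B\,16^ky_k.\end{aligned}$$
Since $k^*\ge j$, we obtain $u_0\le B\,\mathrm{Log}^{(j)}(\alpha\tau/d)$.

Finally, $[T]$ is covered by two intervals of length $\ell_0>T/2$. If $w_{[T]}(x)\ge1/4$, one of them has $w_I(x)\ge1/8=\theta_0$. This proves (3). $\square$

### A.3 Proofs of Proposition 1 and Corollary 1

**Lower bounds.** This is the argument of Ehrenfeucht et al. (1989). Take $d$ points with independent uniform labels, and a point $\bot$ with label $0$. Let $P$ give mass $p=\min\{1/(2d),1/(2\alpha T)\}$ to each of the $d$ points and the rest to $\bot$. Sample i.i.d. from $\alpha P+(1-\alpha)\delta_\bot$, so that Condition 1 holds for every $\tau$.

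Each of the $d$ points is unseen with probability at least $1-\alpha Tp\ge1/2$, and is then misclassified with probability $1/2$. The expected error is at least $dp/4$, which proves Proposition 1.

For Corollary 1, take $\alpha=2/t_0$. Use the chain that starts at $\bot$ and at each step redraws from $P$ with probability $\alpha$, staying in place otherwise. It is irreducible and reversible, with $t_{\rm mix}\le t_0$. The same calculation applies.

**Upper bound of Corollary 1.** We first recall a standard estimate (see Levin and Peres, 2017). For $t=t_{\rm mix}$, reversibility and the Cauchy–Schwarz inequality give
$$\frac{\mathsf K^{2t}(x,y)}{P(y)}=\sum_z\frac{\mathsf K^t(x,z)\mathsf K^t(y,z)}{P(z)}\ge\Big(\sum_z\min\{\mathsf K^t(x,z),\mathsf K^t(y,z)\}\Big)^2\ge\frac14.$$

Let $\kappa=2t_{\rm mix}$. We may assume $T\ge16\kappa$, as the claim is otherwise trivial. Put $n=\lfloor T/\kappa\rfloor-1\ge T/(2\kappa)$. For $1\le r\le\kappa$, let $S_r=\{r+i\kappa:1\le i\le n\}$. With the filtration $(\mathcal F_{r+i\kappa})_{i\ge0}$, the subsequence indexed by $S_r$ has local overlap with $\alpha=1/4$. By (3),
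$$\|P\{w_{S_r}\ge1/4\}\|_q\le CD\kappa/T.$$

The sets $S_r$ are disjoint and omit fewer than $2\kappa\le T/8$ rounds. Where the vote errs, the average of the $w_{S_r}$ is therefore at least $3/8$, so at least $\kappa/8$ of them are at least $1/4$. Hence
$$P(E_{\hat h_{\rm vote}})\le\frac8\kappa\sum_{r=1}^\kappa P\{w_{S_r}\ge1/4\}.$$
The inequalities of Minkowski and Markov conclude the proof. $\square$

### A.4 Proof of Theorem 2

Write $L=\alpha T$.

**Upper bound.** Apply (1) with $J=[T]$, $R=\mathcal X$ and $n=L$. By Jensen's inequality,
$$\mathbb E\,P(E_{\hat h_{\rm pool}})\le\frac{16d}L\log\big(e(1+2L/d)\big).$$

**Conventions for the lower bounds.** Nodes of a binary tree are binary strings. Two nodes are *comparable* if one is a prefix of the other. The *$m$-fold sum* of a class $\{f_\omega\}$ is defined on $m$ disjoint copies of its domain and one extra point $\bot$. Its hypotheses choose a parameter $\omega$ for each copy and label $\bot$ by $0$. Its VC dimension is at most $m$ times that of $\{f_\omega\}$.

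We draw the $m$ parameters of the target independently and uniformly, and bound the average error from below. We may therefore assume that the learner is deterministic.

**Step 1. The class.** Consider the nodes of length less than $N$. A parameter $\omega$ assigns a bit $\omega(v)$ to each node. A proper ancestor $u$ of $v$ *points away* from $v$ if the string $u\,\omega(u)$ is not a prefix of $v$.

A point is a pair $(v,z)$, where $z$ assigns a bit to each node incomparable with $v$. Let $x_v(\omega)$ be the point at $v$ whose $z$ agrees with $\omega$. Set $f_\omega(v,z)=\omega(v)$ if $(v,z)=x_v(\omega)$ and at most one proper ancestor points away from $v$. Set $f_\omega(v,z)=0$ otherwise.

This class has VC dimension at most $3$. Suppose four points are shattered. Their nodes are distinct, because two points at one node are never both positive. There are two cases.

- *Two of the nodes, $v$ and $v'$, are incomparable.* Suppose both points are positive. Their names fix $\omega$ at every node other than the common ancestors. The lowest common ancestor points away from one of $v,v'$, so all higher ancestors must point toward it. At most two values of $\omega$ remain, whereas the other two points need four patterns.
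- *The nodes form a chain with deepest node $v$.* Suppose the point at $v$ is positive. A node incomparable with an ancestor of $v$ is incomparable with $v$. So it is determined which of the other three names agree with $\omega$. The ancestor condition holds at all three nodes, so their labels depend only on their own bits. At most one of these bits points away from $v$, which leaves at most four of the eight patterns.

**Step 2. The process.** Let $m=\lfloor d/3\rfloor$. If $L<8m$, then $\log(eL/d)\le C$ and Proposition 1 suffices. Otherwise put
$$r=\lfloor\log_8(L/m)\rfloor,\qquad N=4^r,\qquad p=\frac1{4m},\qquad\ell=4mr,$$
and take the $m$-fold sum. Since $2r\le2^r$, we have $mNr\le L/2$ and $N\ell\le2L\le T$.

The process runs $N$ epochs of $\ell$ rounds each, numbered from $0$, and afterwards outputs $\bot$. During an epoch, every *offered* point has mass $p$ and $\bot$ has the remaining mass.

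Fix a copy with parameter $\omega$. Its *path* starts at the root $v_0$ and continues by $v_{k+1}=v_k\,\omega(v_k)$. Epoch $k$ always offers $x_{v_k}(\omega)$. Let $i$ be the first epoch, if any, in which this point is not drawn. Let $\omega'$ be $\omega$ with the bit at $v_i$ flipped, and let $(v'_k)$ be its path. Each epoch $k>i$ also offers $x_{v'_k}(\omega')$.

Let $P$ give mass $r/L$ to each of the $mN$ path points and the rest to $\bot$. It depends only on the target. Each path point has $\sum_tQ_t(x)=p\ell=r=LP(x)$. At most $2m$ points are offered at once, so $\sum_tQ_t(\bot)\ge T/2\ge L$. Thus Condition 2 holds.

**Step 3. Indistinguishability.** In a given copy, each epoch misses its path point with conditional probability $(1-p)^\ell\ge4^{-r}=1/N$. So $i$ exists with probability at least $1-1/e\ge1/2$.

On this event, replace $\omega$ by $\omega'$, keeping the inputs and the other copies unchanged. The node $v_i$ is comparable with every node on either path, so the names of all these points are unchanged. The two paths agree up to $v_i$ and exchange roles afterwards. Hence the first missed epoch is still $i$, every source is unchanged, and the input sequence has the same probability. The replacement is therefore a probability-preserving involution on this event.

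Under either parameter, at most one ancestor points away from any node on the two paths. Each offered point is thus labeled by the bit at its node. So all observed labels are unchanged, while the label of the unseen point $x_{v_i}(\omega)$ flips.

The learner therefore errs on this point with conditional probability $1/2$, even if it knows the sources. Summing over copies, its expected error is at least
$$\frac{mr}{4L}\ge c\,\frac dL\log\frac{eL}d.\qquad\square$$

### A.5 Proof of Theorem 3

**Upper bound.** Let $(V_i,U_i)_{i\ge1}$ be i.i.d., with $V_i\sim\mu$ and $U_i$ independent and uniform on $[0,1]$. In round $t$, scan the unused part of this list and accept $V_i$ if $U_i\le\sigma Q_t(V_i)/\mu(V_i)$, until two points have been accepted. A fresh fair coin names one of them $X_t$ and the other $X'_t$.

Given the past, these two points are independent with law $Q_t$. So $(X_t)$ has the correct law, and given the whole sequence $(X_t)$, each $X'_t$ has law $Q_t$. With $G=\#\{t:X'_t\in E_{\hat h_{\rm pool}}\}$, it follows that
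$$T\,\mathbb E\,\bar Q(E_{\hat h_{\rm pool}})=\mathbb E\,G.$$

Let $M=\lceil8T/\sigma\rceil$, and let $\Omega$ be the event that at most $M$ entries are scanned. Each entry is accepted with conditional probability $\sigma$. Chernoff's bound gives $\mathbb P(\Omega^c)\le e^{-2T}$, so $\mathbb E[G\mathbf 1_{\Omega^c}]\le1$.

Condition on the list, and pick one set $E\in\mathcal E$ for each trace on $V_1,\dots,V_M$. Since $\hat h_{\rm pool}$ is consistent,
$$2^G\,\mathbf 1_\Omega\le\sum_E\ \prod_{t=1}^T2^{\mathbf 1\{X'_t\in E\}}\,\mathbf 1\{X_t\notin E\}.$$
Given the list and the earlier coins, each factor has mean at most $1$. Hence $\mathbb E[2^G\mathbf 1_\Omega]\le(eM/d)^d$. Jensen's inequality yields $\mathbb E\,G\le2+d\log_2(eM/d)$, as required.

**Lower bound, Step 1. The class.** Consider the binary tree of depth $k$. A parameter $\omega$ now assigns a bit to each of the $2^k$ leaves. A point is a pair $(v,z)$, where $v$ is an internal node and $z$ assigns a bit to each leaf that does not extend $v$. Let $x_v(\omega)$ be the point at $v$ whose $z$ agrees with $\omega$. The hypothesis $f_\omega$ labels $x_v(\omega)$ by the parity of $\omega$ over the leaves extending $v0$, and labels all other points $0$.

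This class has VC dimension at most $2$. Three shattered points would have distinct nodes, as before.

- If two nodes are incomparable, positivity of both points determines $\omega$, and hence the third label.
- If the nodes form a chain with deepest node $v$, positivity at $v$ fixes $\omega$ on the leaves that do not extend $v$. The other two labels then depend only on the parity of $\omega$ over the leaves extending $v$. At most two of their four patterns occur.

**Step 2. The process.** Put
$$m=\lfloor d/2\rfloor,\qquad k=\min\Big\{\Big\lfloor\log_4\frac T{\sigma m}\Big\rfloor,\Big\lfloor\frac Tm\Big\rfloor\Big\},\qquad\ell=\lfloor T/k\rfloor,\qquad p=\frac1{2\ell},$$
and take the $m$-fold sum. The assumptions give $k\ge1$ and $\ell\ge m$.

The process runs $k$ epochs of $\ell$ rounds each and afterwards outputs $\bot$. Each copy starts at the root. During an epoch, a copy at node $v$ offers $x_v(\omega)$ with mass $p$, and $\bot$ has the remaining mass $1-mp$. At the end of the epoch, the copy moves to $v1$ if its point was drawn and to $v0$ otherwise.

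Every source is dominated by the measure with mass $1$ at $\bot$ and mass $p$ at each $x_v(\omega)$ of each copy. This measure depends only on the target. Since $\ell\ge T/(2k)$ and $k\le2^{k-1}$, its total mass is at most
$$1+\frac{mk2^k}T\le1+\frac{m4^k}{2T}\le1+\frac1{2\sigma}\le\frac1\sigma.$$
Normalizing it gives a distribution $\mu$ for which Condition 3 holds.

**Step 3. Indistinguishability.** Record, for each round, whether it produced $\bot$ and otherwise which copy it came from. This record is independent of the target and determines the leaf reached by each copy. Condition on it.

In one copy, flip the bit of $\omega$ at the leaf reached. This preserves the uniform law of $\omega$. The leaf extends every visited node, so all offered points and all sources are unchanged. If the point at $v$ was drawn, the leaf extends $v1$ and the label is unchanged. If it was missed, the leaf extends $v0$ and the label flips. The learner therefore errs on each missed point with probability $1/2$.

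Each of the $mk$ offered points is missed with probability $(1-p)^\ell\ge1/2$, and has $\bar Q$-mass $p\ell/T=1/(2T)$. The expected error is at least
$$\frac{mk}{8T}\ge c\min\Big\{1,\ \frac dT\log\frac{eT}{\sigma d}\Big\}.\qquad\square$$
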